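# An edge transition in the active Dyson Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ run-and-tumble particles on the line, with speed $v$ and tumbling rate $\gamma$, in a harmonic trap of unit stiffness and without thermal noise. Particles with equal velocities repel logarithmically with strength $g/N$. This is model I of the active Dyson Brownian motion of Touzo, Le Doussal and Schehr, whose calculations suggested that the stationary densities always vanish at the edges with exponents $1/2$ and $3/2$. For fixed $v,g,\gamma>0$, at late times and as $N\to\infty$, we prove that there is instead a phase transition, on an explicit curve $g=g_c(\gamma)$ with $\gamma>2$. For $\gamma>2$ and $g<g_c$, the exponents are $\alpha$ and $\alpha+1$, where $\alpha>1$ varies continuously. Both $\alpha$ and the position of the edge are obtained in closed form, and the rightmost particle has Weibull fluctuations of order $N^{-1/(1+\alpha)}$. For $\gamma\le2$ or $g>g_c$, the exponents are $1/2$ and $3/2$, and the rightmost particle has Gaussian fluctuations of order $N^{-1/2}$. On the critical curve the densities have logarithmic corrections.

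---

**Introduction.** A run-and-tumble particle in a harmonic trap has a stationary density proportional to $(v^2-x^2)^{\gamma-1}$, whose edge exponent depends on the tumbling rate [2]. The Dyson Brownian motion behaves very differently: logarithmic repulsion produces the Wigner semicircle, with exponent $1/2$ at every coupling [3]. Touzo, Le Doussal and Schehr [1] introduced the active Dyson Brownian motion to learn how interactions lead from the first profile to the second. The version that connects the two is their model I,

$$
\dot x_i=-x_i+v\sigma_i+\frac{2g}{N}\sum_{j\ne i,\ \sigma_j=\sigma_i}\frac1{x_i-x_j},\qquad i=1,\dots,N, \tag{1}
$$

where the signs $\sigma_i=\pm1$ flip independently at rate $\gamma$.

In [1], a Dean–Kawasaki argument gave equations for the large $N$ densities $\rho_\pm$ of the two species and a recursion for their moments. Numerical iteration of the recursion and a small $\gamma$ expansion indicated that $\rho_+$ vanishes with exponent $1/2$ at its right edge and $3/2$ at its left edge. It was suggested that this holds for all parameters, so that any repulsion would erase the single-particle exponent. Later work treated weak-noise fluctuations in model II, where all pairs interact [4], and found phase transitions for the linear Coulomb potential [5]; see also [6]. To our knowledge, the edge exponents of model I have not been established rigorously, and the law of its extreme particles has not been determined.

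In this paper we find the edge behavior of (1) for all $v,g,\gamma>0$, and the limit law of the rightmost particle off one critical curve. The prediction of [1] holds on one side of this curve and fails on the other.

The closest known phenomenon is the transition between Gaussian and Weibull extremes proved by Lee and Schnelli [7] for a Wigner matrix plus an independent random diagonal matrix. There the non-universal exponent is that of the prescribed diagonal entries. Here it is generated by the dynamics and depends on the interaction. No matrix model or explicit stationary measure is known for (1), and our method is different.

**General properties and large $N$ limit.** The parameters $v,g,\gamma>0$ are fixed throughout. The initial positions are distinct and satisfy $|x_i(0)|\le\log N$, and the initial signs are arbitrary. The system is observed at any time $t_N\ge(\log N)^4$. For large $N$ these assumptions cover every stationary law of (1).

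**Theorem 1.** *The measures $N^{-1}\sum_{i:\sigma_i=\pm}\delta_{x_i(t_N)}$ converge weakly, in probability, to deterministic densities $\rho_\pm$ with $\rho_-(x)=\rho_+(-x)$. The moments of $\rho_+$ obey the recursion of [1],*

$$
m_0=\tfrac12,\qquad \Big(1+\frac{2\gamma}{k}\mathbf 1_{k\text{ odd}}\Big)m_k=v\,m_{k-1}+g\sum_{j=0}^{k-2}m_jm_{k-2-j}. \tag{2}
$$

*Both densities are continuous, vanish outside an interval $[-E,E]$, and are positive and real analytic inside it.*

**The phase diagram.** For $\gamma>2$ define

$$
g_c(\gamma)=v^2\,\frac{(\gamma-2)^2\,(2\gamma^4+6\gamma^3-7\gamma^2-4\gamma+4)}{(7\gamma^2-4)^2}. \tag{3}
$$

For $\gamma>1$ let $\Delta$ be the positive root of

$$
(2\gamma^2-1)\Delta^2+4v(\gamma-1)\Delta=4g, \tag{4}
$$

and put

$$
z_*=v+\gamma\Delta,\qquad w_*=2v+\Delta,\qquad \kappa=\frac{2\gamma z_*}{w_*}-1 .
$$

**Theorem 2.** *The following hold as $s\downarrow0$, with a constant $A>0$ depending on the parameters.*

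*(a) Wigner phase. If $\gamma\le2$, or if $\gamma>2$ and $g>g_c$, then $\rho_+(E-s)\sim As^{\alpha}$ with $\alpha=1/2$.*

*(b) Active phase. If $\gamma>2$ and $g<g_c$, then $E=z_*$ and $\rho_+(E-s)\sim As^\alpha$ with*

$$
\alpha=\frac{\gamma+\sqrt{\gamma^2-4\kappa}}{\gamma-\sqrt{\gamma^2-4\kappa}}>1. \tag{5}
$$

*(c) Critical curve. If $\gamma>2$ and $g=g_c$, then $E=z_*$ and $\rho_+(E-s)\sim\gamma s/(4g\log^2s)$. In this case we set $\alpha=1$.*

*In all three cases,*

$$
\rho_+(-E+s)=\rho_-(E-s)\sim\frac{\gamma\, s\,\rho_+(E-s)}{(1+\alpha)\sqrt{2E^2+2v^2-4g}}. \tag{6}
$$

*Finally, let $\gamma>2$ and $g\downarrow g_c$, and put $\omega=\sqrt{\kappa-\gamma^2/4}\asymp\sqrt{g-g_c}$. Then*

$$
z_*-E=\exp\Big(-\frac{\pi\gamma}{2\omega}+O\big(\log\tfrac1\omega\big)\Big). \tag{7}
$$

This answers the interpolation question of [1]. For $\gamma>2$, the exponent decreases continuously from the single-particle value $\gamma-1$ to $1$ as $g$ increases from $0$ to $g_c$. It then jumps to $1/2$. By (7), the edge is not analytic at $g_c$, although it agrees there with the analytic function $z_*$ to every order. For $g=v=1$ the transition occurs at $\gamma\approx6.1$, whereas the tests of the exponents displayed in [1] have $\gamma\le1$.

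The mechanism can be seen from one particle. In the active phase, a $+$ particle approaches the edge exponentially at a rate $\lambda$ which the interaction fixes self-consistently. It keeps its sign for a time $t$ with probability $e^{-\gamma t}$, which gives $1+\alpha=\gamma/\lambda$. The self-consistency condition turns out to be $\lambda^2-\gamma\lambda+\kappa=0$, and the phase ends when its roots become complex. The same change from a node to a focus selects the speed of Fisher–KPP fronts [8].

**The rightmost particle.** Let $x_{\max}=\max_ix_i(t_N)$.

**Theorem 3.** *(a) In the Wigner phase, $\sqrt N(x_{\max}-E)$ converges in law to a centered Gaussian with positive variance.*

*(b) In the active phase, the points $N^{1/(1+\alpha)}(E-x_i(t_N))$ converge in law to a Poisson process on $(0,\infty)$ with intensity $As^\alpha ds$. Moreover, for $s\ge0$,*

$$
\mathbb P\big(N^{1/(1+\alpha)}(E-x_{\max})>s\big)\longrightarrow\exp\Big(-\frac{As^{1+\alpha}}{1+\alpha}\Big).
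$$

*(c) On the critical curve, for every $\varepsilon>0$, one has $|x_{\max}-E|\le N^{-1/2+\varepsilon}$ with probability tending to one.*

The proof controls empirical moments whose degree is a power of $N$. Their linearized evolution splits into two positivity-preserving systems, for which translations and dilations give exact supersolutions.

**Conclusion.** Repulsion destroys the run-and-tumble edge immediately when $\gamma\le2$, but only beyond a finite coupling when $\gamma>2$. The two phases have different extreme statistics, and neither is Tracy–Widom. We have not determined the limit law on the critical curve, and our results do not address thermal noise or model II.

---

# Supplementary Material

This part contains the proofs. We write $\ell=\log N$. Constants $c,C>0$ do not depend on $N$. Sequences are indexed by $k\ge0$, entries with negative index vanish, $*$ denotes convolution, and $e_j$ is the $j$-th unit sequence. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$.

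We use Freedman's inequality [9]. A martingale $Z$ started at zero, with jumps at most $J$ and predictable bracket at most $V$, satisfies

$$
\mathbb P(\sup|Z|\ge x)\le2\exp\big(-x^2/(2V+2Jx)\big).
$$

## I. Equations for the moments

Between flips, (1) is the gradient flow of a confining energy that diverges when two particles of the same sign meet. Its solution is therefore global and analytic in time. Particles of opposite signs meet only at isolated times. Almost surely all positions are thus distinct at each flip, and the process is well defined.

Set

$$
M_k^\sigma=\frac1N\sum_{i:\sigma_i=\sigma}(\sigma x_i)^k,\qquad B_k=\frac1N\sum_i|x_i|^k .
$$

Symmetrizing the interaction as in [1, 3] gives

$$
\begin{aligned}
dM_k^\sigma={}&k\Big[-M_k^\sigma+vM_{k-1}^\sigma+g(M^\sigma*M^\sigma)_{k-2}-\frac{g(k-1)}NM_{k-2}^\sigma\Big]dt\\
&+\gamma\big[(-1)^kM_k^{-\sigma}-M_k^\sigma\big]dt+dZ_k^\sigma .
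\end{aligned}\tag{S1}
$$

The martingale $Z_k^\sigma$ jumps by $\pm x_i^k/N$ when particle $i$ flips. Its bracket grows at rate $\gamma B_{2k}/N$.

For even $n$, the quantity $B_n=M_n^++M_n^-$ is unchanged by flips. By (S1) and Hölder's inequality, $S=B_n^{1/n}$ satisfies $\dot S\le-S+v+gn/S$. Take $n\asymp\ell$ and use $\max|x_i|\le N^{1/n}S$. This gives

$$
\max_i|x_i(t)|\le C\ell\quad\text{for all }t\ge0. \tag{S2}
$$

It also shows that any stationary law is supported on $\max|x_i|\le C\sqrt\ell$.

For fixed $k$, (S1) is a linear system for the pair $M_k^\pm$, with eigenvalues $-k$ and $-k-2\gamma$, forced by lower moments and by $Z_k^\pm$. The zero eigenvalue at $k=0$ corresponds to $M_0^++M_0^-=1$. On $[t_N-\ell^4,t_N]$, the increments of $Z_k^\pm$ are at most $N^{-1/3}$ w.o.p., by (S2). Induction on $k$, allowing a time $\ell^2$ at each step, gives $M_k^\sigma(t_N)=m_k+O(N^{-1/3})$ w.o.p.

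Hence $(m_k)$ is the moment sequence of a positive measure $\rho_+$. Comparing (2) with its $\gamma=0$ version, which is solved by a shifted semicircle, gives $0<m_k\le(v+\sqrt{2g})^k$. So $\rho_+$ has compact support, and the method of moments proves the convergence in Theorem 1. Put

$$
E=\max\{|x|:x\in\operatorname{supp}\rho_+\}=\limsup_k m_k^{1/k}.
$$

## II. Resolvents and support of the density

Let $G_\pm(z)=\int\rho_\pm(dx)/(z-x)$, and define

$$
u(z)=z-v-2gG_+(z),\qquad w(z)=z+v-2gG_-(z)=-u(-z).
$$

Recursion (2) is equivalent to the resolvent equation of [1], namely $\partial_z[(z-v)G_+-gG_+^2]=\gamma(G_+-G_-)$. Therefore

$$
uu'=z-v-\gamma(w-u-2v),\qquad ww'=z+v+\gamma(w-u-2v). \tag{S3}
$$

Adding these equations and using the behavior at infinity gives

$$
u^2+w^2=2z^2+2v^2-4g. \tag{S4}
$$

By (S3) and Gronwall's inequality on vertical segments, $u^2$ and $w^2$ are bounded and Lipschitz on bounded parts of the upper half-plane. So $u$ and $w$ extend continuously to $\mathbb R$. On $\mathbb R$ write $u=u_1+iu_2$ and $w=w_1+iw_2$. The measures have continuous densities

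$$
\rho_+=\frac{u_2}{2\pi g},\qquad\rho_-=\frac{w_2}{2\pi g}.
$$

By (S3) these are analytic wherever $uw\neq0$. Taking imaginary parts in (S3) and (S4), we obtain a compactly supported $C^1$ function

$$
J=-u_1u_2=w_1w_2,\qquad J'=\gamma(w_2-u_2). \tag{S5}
$$

We now use a maximum principle for the integrated density, in the spirit of [10]. Let $x_0$ be a global minimum of $J$. Integration by parts gives

$$
w(z)-u(z)-2v=\frac1{\pi\gamma}\int_{\mathbb R}\frac{J(x)-J(x_0)}{(z-x)^2}\,dx .
$$

Take $z=x_0+i\eta$ with $\eta\downarrow0$. The real part of the integrand is nonnegative for $|x-x_0|\ge\eta$. The remaining part is $o(1)$ because $J'(x_0)=0$. Thus $w_1-u_1\ge2v$ at $x_0$.

If $J(x_0)<0$, then (S5) gives $u_1>0>w_1$ there, a contradiction. Hence $J\ge0$. At any zero of $J$ we now have $u_2=w_2$ and $(w_1-u_1)u_2=0$, so both densities vanish.

On $\{J>0\}$ both densities are positive, $u_1<0<w_1$, and

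$$
(\log J)'=\gamma\,(1/w_1+1/u_1).
$$

It follows that $u=0$ at the right endpoint of each component of this set. At a left endpoint $w=0$, and therefore $u\le-2v$.

Suppose some left endpoint $x_0$ has points of $\{J>0\}$ to its left, and let $x_1$ be their supremum. Then $x_1$ is a right endpoint or a limit of right endpoints. So $u(x_1)=0$ and $x_1<x_0$. On $(x_1,x_0)$ there is no mass, so $u$ is real and increasing there. This contradicts $u(x_0)\le-2v$.

Thus $\{J>0\}$ is one interval, which by symmetry is $(-E,E)$. Theorem 1 is proved. ∎

## III. Behavior at the edge

### A. Reduction to a planar orbit

On $(E,\infty)$ the function $u$ is concave and $u'>1$. Also

$$
w-u-2v=4g\sum_{k\text{ odd}}m_kz^{-k-1}>0 .
$$

By Section II, $u(E)=0$. So $u>0$ and $w>2v$ on $(E,\infty)$, and (S3) becomes

$$
uu'=\gamma u+F(z,u),\qquad F(z,u)=z-v+2\gamma v-\gamma\sqrt{2z^2+2v^2-4g-u^2}. \tag{S6}
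$$

In particular $F_E:=F(E,0)\ge0$.

For $\gamma>1$ put $y=z-z_*$. By (4),

$$
F=y-\gamma\Big(\sqrt{w_*^2+4z_*y+2y^2-u^2}-w_*\Big)=-\kappa y+O(y^2+u^2).
$$

We have $2z_*>w_*$. Comparing the radicand with $(w_*+2z_*y/w_*)^2$ and with $(w_*+y)^2$ gives

$$
F(z,u)>-\kappa y\ \text{ if }u\ge y>0,\qquad F(z,0)<0\ \text{ if }y>0. \tag{S7}
$$

The inequality $2z_*>w_*$ also shows that $P(r)=r^2-\gamma r+\kappa$ satisfies $P(1)>0$.

### B. The critical curve

**Lemma 1.** *One has $F_E=0$ if and only if $\gamma>2$ and $g\le g_c$. In that case $E=z_*$, and $\lambda=u'(E+)$ is the smaller root of $P$.*

*Proof.* For $\gamma>2$, the condition $\kappa\le\gamma^2/4$ reads

$$
\Delta\le\frac{2v(\gamma-2)^2}{7\gamma^2-4}.
$$

Substitution in (4) shows that this is $g\le g_c$.

Suppose $F_E=0$. Then $E-v=\gamma(w(E)-2v)$. Since

$$
E-v=2gG_+(E)>2g\big(G_+(E)-G_-(E)\big)=w(E)-2v>0,
$$

we get $\gamma>1$. By (S4), $w(E)-2v$ solves (4), so $E=z_*$. Now $u\ge y$, so $u'=\gamma+F/u$ is bounded near $E$. By concavity it has a limit $\lambda>1$, and $\lambda=\gamma-\kappa/\lambda$. Thus $P$ has a real root larger than $1$. Since $P(1)>0$, both roots exceed $1$. Hence $\gamma>2$ and $\kappa\le\gamma^2/4$.

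Conversely, assume these two inequalities, and let $\lambda>1$ be the smaller root of $P$. We claim that $u<\lambda y$ on $(E,\infty)$. This holds for large $z$, since $u\sim z$. At a largest point of equality we would have $y>0$ and $u'\le\lambda$. But there (S7) gives $u'>\gamma-\kappa/\lambda=\lambda$. This proves the claim.

Letting $z\downarrow E$ gives $E\ge z_*$. Since $F_E\ge0$, (S7) forces $E=z_*$ and $F_E=0$. By the first part $u'(E+)$ is a root of $P$, and by the claim it is at most $\lambda$. ∎

### C. The exponents

**Wigner phase.** Here $F_E>0$. The equation $dz/du=u/(\gamma u+F)$ is regular at $(u,z)=(0,E)$. Inverting its solution gives a convergent real power series in $\sqrt{z-E}$,

$$
u=\sqrt{2F_E(z-E)}+\tfrac{2\gamma}3(z-E)+\cdots. \tag{S8}
$$

So $\rho_+(E-s)$ is $\sqrt s$ times an analytic function that is positive at $s=0$.

In the other two cases, the graph of $u$ is an orbit of the analytic vector field

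$$
dy/d\tau=u,\qquad du/d\tau=\gamma u+F .
$$

The orbit tends to the origin with slope $\lambda$ as $\tau\to-\infty$. The eigenvalues at the origin are $\lambda$ and $\gamma-\lambda=\alpha\lambda$.

We use the Poincaré–Dulac theorem [11]. A planar real analytic field with eigenvalues $0<\lambda\le\alpha\lambda$ is conjugate to its linear part by a real analytic map tangent to the identity, except that one resonant monomial may remain when $\alpha\ge2$ is an integer. We also note that $u$ cannot be analytic at $E$, since $\rho_+>0$ just to the left of $E$.

**Active phase.** In suitable real analytic coordinates the field is

$$
d\xi_1/d\tau=\lambda\xi_1,\qquad d\xi_2/d\tau=\alpha\lambda\xi_2+\lambda C_1\xi_1^\alpha ,
$$

with $C_1=0$ unless $\alpha$ is an integer. Our orbit is tangent to the $\xi_1$-axis. After normalizing $\xi_1$, it satisfies

$$
\xi_2=\xi_1^\alpha(C_2+C_1\log\xi_1),\qquad y=\xi_1\big(1+O(|\xi_1|^c)\big).
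$$

These formulas extend to small $\xi_1$ with $|\arg\xi_1|<2\pi$. The second can be inverted for small $y$ with $|\arg y|\le\pi$, so they describe $u$ up to the cut.

The curve $\xi_2=0$ is a real analytic graph $u=p(y)$. Hence

$$
u=p(y)+\xi_2\,q(\xi_1,\xi_2),
$$

with $q$ real analytic and $q(0)\ne0$. Because $u$ is not analytic at $E$, we have $C_2\neq0$ for non-integer $\alpha$, and $C_1\ne0$ for integer $\alpha$. Accordingly, $\operatorname{Im}u(E-s+i0)/s^\alpha$ tends to $q(0)C_2\sin\pi\alpha$ or to $(-1)^\alpha\pi q(0)C_1$. The limit is nonzero, hence positive. This proves (b).

**Critical curve.** Here $\lambda=\gamma/2$. There are analytic coordinates $(\xi_1,\xi_2)$, equal to $(y,u-\lambda y)$ up to quadratic terms, in which

$$
d\xi_1/d\tau=\lambda\xi_1+\xi_2,\qquad d\xi_2/d\tau=\lambda\xi_2 .
$$

The orbit $\xi_2=0$ is excluded because $u$ is not analytic. After a shift of $\tau$ we therefore have $\xi_2=C_2e^{\lambda\tau}$ and $\xi_1=\tau\xi_2$. Thus $u=\lambda y+y/\tau+O(y^2)$.

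Continuing in $\tau$ to $y=-s+i0$ gives $\lambda\operatorname{Re}\tau\sim\log s$ and $\lambda\operatorname{Im}\tau\to\pi$. Hence $\operatorname{Im}u\sim\pi\lambda s/\log^2s$, which is (c).

In all three cases $u_1(E-s)\sim-\gamma s/(1+\alpha)$. Together with (S4) and (S5), this proves (6).

### D. The essential singularity

Let $g\downarrow g_c$. The constants below are uniform in $g$. Since $F_E>0$, (S7) gives $E<z_*$.

For $y>0$ put $r=u/y$ and $\tau=-\log y$. By concavity, $r$ increases from $1$ to $\infty$ as $\tau$ increases. For bounded $y$ and $r\le2\gamma$, (S6) and (S7) give

$$
\frac{P(r)}r-Cy\le\frac{dr}{d\tau}\le\frac{P(r)}r,\qquad P(r)=(r-\gamma/2)^2+\omega^2 .
$$

Let $y_1=e^{-\tau_1}$ be the point where $r=2\gamma$. Fix $r_0\in(1,\gamma/2)$. The integral of $r/P(r)$ over either $[1,2\gamma]$ or $[r_0,2\gamma]$ equals $\pi\gamma/(2\omega)+O(1)$.

Since $u\le z-v$, we have $r\le r_0$ at a fixed large value of $y$. The upper inequality then gives $\tau_1\ge\pi\gamma/(2\omega)-C$. For $y\le\omega^3$, the lower inequality gives $dr/d\tau\ge(1-C\omega)P(r)/r$. Hence $\tau_1\le\pi\gamma/(2\omega)+3\log(1/\omega)+C$.

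It remains to show that $z_*-E\asymp y_1$. Since $u'>1$, we have $z_*-E\le u(z_*)\le2\gamma y_1$. For $0\le y\le y_1$ we have $u'\le\gamma+Cu\le3\gamma/2$, so $u(z_*)\ge\gamma y_1/2$. On $[E,z_*]$ we have $uu'\le Cu(z_*)$, and integration gives $u(z_*)\le C(z_*-E)$. This proves (7) and completes Theorem 2. ∎

## IV. High moments at finite $N$

From now on we rescale $(x,v,g)$ to $(x/E,v/E,g/E^2)$, so that $E=1$. By Theorem 2, $m_k\asymp(k+1)^{-1-\alpha}$, with an extra factor $\log^{-2}(k+2)$ on the critical curve. Put $\bar\alpha=\min(\alpha,1)$.

### A. The linearized equations

Define $\pi_0=0$, $\pi_1=v$ and $\pi_{j+2}=2gm_j$. Then

$$
1-\sum_j\pi_jz^{-j}=u(z)/z ,
$$

and $u(1)=0$ says that $(\pi_j)$ is a probability distribution.

With $\delta^\sigma=M^\sigma-m$, equation (S1) reads

$$
d\delta=(\mathcal L\delta+Q)\,dt+dZ,\qquad Q_k^\sigma=kg\Big[(\delta^\sigma*\delta^\sigma)_{k-2}-\frac{k-1}NM^\sigma_{k-2}\Big].
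$$

On the combinations $\delta^{\rm s}=\delta^++\delta^-$ and $\delta^{\rm d}=\delta^+-\delta^-$, the operator $\mathcal L$ acts by operators $L_{\rm s}$ and $L_{\rm d}$ of the form

$$
(Lf)_k=k\big[(\pi*f)_k-f_k\big]-\chi_kf_k .
$$

Here $\chi_k=2\gamma\mathbf 1_{k\text{ odd}}$ for $L_{\rm s}$, and $\chi_k=2\gamma\mathbf 1_{k\text{ even}}$ for $L_{\rm d}$. Since $\delta_0^{\rm s}=0$, we consider $L_{\rm s}$ only on the indices $k\ge1$. Both matrices are lower triangular with nonnegative off-diagonal entries, so their semigroups preserve positivity.

The infinitesimal dilation and translation of the stationary state are

$$
h^{\rm s}_k=km_k,\qquad h^{\rm d}_k=km_{k-1}.
$$

Symmetrizing the convolutions gives

$$
\begin{aligned}
(\pi*h^{\rm s})_k&=(k-1)vm_{k-1}+(k-2)g(m*m)_{k-2},\\
(\pi*h^{\rm d})_k&=(k-1)\big[vm_{k-2}+g(m*m)_{k-3}\big].
\end{aligned}
$$

Using (2), we obtain

$$
(L_{\rm s}h^{\rm s})_k=-k\big[vm_{k-1}+2g(m*m)_{k-2}\big]\le-h_k^{\rm s},\qquad L_{\rm d}h^{\rm d}=-h^{\rm d}. \tag{S9}
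$$

Put $\hat h^{\rm s}=h^{\rm s}$ and $\hat h^{\rm d}=h^{\rm d}+ce_0$ with $c$ small. Since $k\pi_k\le Ch_k^{\rm d}$, both operators satisfy $L\hat h\le-c\hat h$.

Fix $0<\theta<\alpha$, and let $p=\theta/\alpha$. Define $H^{\rm s}=(\hat h^{\rm s})^p$ and $H^{\rm d}=(\hat h^{\rm d})^p$. Both are comparable to

$$
H_k=\big((k+1)m_k\big)^p,
$$

which is of order $(k+1)^{-\theta}$, up to a logarithmic factor on the critical curve. The inequality $x^p\le px+1-p$ gives

$$
\frac{(L\hat h^p)_k}{\hat h_k^p}\le p\,\frac{(L\hat h)_k}{\hat h_k}-(1-p)\,k\sum_{j>k}\pi_j .
$$

Therefore, with $R_k=(k+1)^{1-\bar\alpha}$,

$$
(L_{\rm s}H^{\rm s})_k\le-cR_kH^{\rm s}_k,\qquad(L_{\rm d}H^{\rm d})_k\le-cR_kH^{\rm d}_k. \tag{S10}
$$

### B. Control of moments and outliers

Let $X=\max(1,\max_i|x_i|)$.

**Proposition 2.** *Fix $\theta\in(0,\alpha)$ with $2\theta\le1+\alpha$, and fix a small $\varepsilon>0$. Let $K_*\le N$ be a power of two, and let $\Psi$ satisfy*

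$$
\Psi\ge N^{-1/2+3\varepsilon},\qquad\Psi H_{K_*}\ge N^{-1+5\varepsilon},\qquad\Psi K_*^{\bar\alpha}\sum_{j\le K_*}H_j\le N^{-\varepsilon}. \tag{S11}
$$

*Then w.o.p. the following hold for $K=K_*$, throughout $[t_N-\ell^4/2,t_N]$:*

$$
(D_K):\ \ |\delta_k^\pm|\le\Psi H_k\ \text{ for all }k\le K,\qquad\qquad(X_K):\ \ X^K\le N^\varepsilon .
$$

*Proof.* We prove two implications for $2K\le K_*$. In each, the hypotheses hold on an interval $[t_0,t_N]$ of length at most $\ell^4$, and the conclusion holds on $[t_0+\ell^2,t_N]$.

**Step 1: $(D_K)$ and $(X_{2K})$ imply $(D_{2K})$ w.o.p.**

For $j\le2K$, let $j'$ be the largest even integer not exceeding $\min(2j,K)$. Then $j'+1\asymp j+1$, so

$$
B_{2j}\le N^{2\varepsilon}B_{j'}\le CN^{2\varepsilon}(m_j+\Psi H_j). \tag{S12}
$$

Also $m_j\le CH_j^2$, and the jumps of $Z_j$ are at most $N^{\varepsilon-1}$. By the first two conditions in (S11),

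$$
\text{the jumps of }Z_j\text{ and the square root of its bracket rate are at most }CN^{-\varepsilon}\Psi H_j. \tag{S13}
$$

We switch off the increments of $Z$ whenever the hypotheses fail, so that (S13) always holds.

Let $\|f\|$ be the maximum of $|f_k^{\rm s}|/H_k^{\rm s}$ and $|f_k^{\rm d}|/H_k^{\rm d}$ over $k\le2K$, and set

$$
W(t)=\int_{t_0}^te^{(t-t')\mathcal L}\,dZ(t').
$$

By positivity and (S10), $\|e^{t\mathcal L}f\|\le e^{-ct}\|f\|$. Keep $t$ fixed in the integrand and vary the upper limit. The $k$-th component is then a martingale with jumps at most $CN^{-\varepsilon}\Psi H_k$. By Minkowski's inequality its bracket is at most $C(N^{-\varepsilon}\Psi H_k)^2$.

Apply Freedman's inequality for $t$ in a grid of mesh $N^{-10}$. Over one mesh, the truncated semigroup and its inverse differ from the identity by $O(N^{-5})$ in this norm. So the bound on the supremum also covers intermediate times, and w.o.p. $\sup_t\|W\|\le N^{-\varepsilon/2}\Psi$.

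In each product in $(\delta*\delta)_{k-2}$, the smaller index is at most $K$ and the larger is at least $k/2-1$. Therefore

$$
\begin{aligned}
|Q_k|&\le Ck\Psi\Big(\sum_{j\le k}H_j\Big)H_k\|\delta\|+\frac{Ck^2}N\big(m_k+H_k\|\delta\|\big)\\
&\le CN^{-\varepsilon}R_kH_k\big(\|\delta\|+\Psi\big).
\end{aligned}\tag{S14}
$$

The last step uses (S11), together with $k^{1+\bar\alpha}m_k\le C$ and $1/N\le CN^{-5\varepsilon}\Psi H_k$.

The difference $f=\delta-W$ is absolutely continuous and solves $\dot f=\mathcal Lf+Q$. At an index attaining $\|f\|$, (S10) and (S14) bound the derivative of the corresponding ratio by

$$
R_k\big[-c\|f\|+CN^{-\varepsilon}(\|f\|+\Psi)\big].
$$

So $\|f\|$ decreases exponentially as long as it exceeds $CN^{-\varepsilon}\Psi$. Initially it is at most $N^C$. After a time $\ell^2$ we obtain $(D_{2K})$.

This step also applies with $K=1/2$ and no hypothesis $(D_K)$, because $Q_0=Q_1=0$ and $B_0=1$.

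**Step 2: for even $K$, $(D_K)$ and $(X_K)$ imply $(X_{2K})$.**

Let $n$ be the smallest even integer with $n\ge4K/\varepsilon$, and put $S=B_n^{1/n}$. Hölder's inequality gives $B_{n-j}\le S^{n-j}$. It also gives $B_jB_{n-2-j}\le B_KB_{n-2-K}$ for $K\le j\le n-2-K$. Hence, when $S\ge1$, (S1) yields

$$
\frac{\dot S}S\le-\frac{u(S)}S+2g\Psi\sum_{j<K}H_j+gnB_KS^{-K}. \tag{S15}
$$

Suppose $S\ge N^{\varepsilon/(4K)}$. The function $u(S)/S$ is increasing, and $u(1+1/K)\ge cK^{-\bar\alpha}$. So the first term is at most $-cK^{-\bar\alpha}$. The other two terms are $o(K^{-\bar\alpha})$, by (S11), the bound $B_K\le2(m_K+\Psi H_K)$, and $S^{-K}\le N^{-\varepsilon/4}$. Thus $\dot S/S\le-c/K$.

Initially $\log S\le\varepsilon\ell/K$. After a time $C\ell$ we therefore have $S\le N^{\varepsilon/(4K)}$, and this persists. Since $\max|x_i|\le N^{1/n}S$, we obtain $(X_{2K})$.

Finally, $(X_2)$ holds by (S2). Start at time $t_N-\ell^4$, apply Step 1 with $K=1/2$ and $K=1$, and then alternate the two steps. This reaches $K_*$ in $O(\ell)$ steps and in time $O(\ell^3)$. ∎

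For $\alpha\in\{1/2,1\}$, the conditions (S11) hold with

$$
\theta=\alpha-\varepsilon,\qquad\Psi=N^{-1/2+3\varepsilon},\qquad K_*\asymp N^{1/2-6\varepsilon}. \tag{S16}
$$

The bound $(X_{K_*})$ gives $x_{\max}\le1+C\ell/K_*$. For the odd degree $k=K_*-1$ we have $\Psi H_k=o(m_k)$. So $M_k^+\ge N^{-2}$, and some particle has $x_i^k\ge N^{-2}$. Thus

$$
x_{\max}=1+O(\ell/K_*). \tag{S17}
$$

This proves Theorem 3(c).

## V. Extreme particles in the active phase

Choose $\zeta>0$ small in terms of $\alpha$, and then $\varepsilon>0$ small in terms of $\zeta$. Set

$$
\eta=N^{-1/(1+\alpha)},\qquad T=\zeta\ell/\lambda,\qquad\eta_1=\eta e^{\lambda T}=N^\zeta\eta,\qquad n=N\eta_1^{1+\alpha}=e^{\gamma T}.
$$

Since $\alpha>1$, Proposition 2 applies with

$$
\theta=(1+\alpha)/2,\qquad K_*\asymp N^\varepsilon/\eta,\qquad\Psi=N^{-1/2+(\theta+6)\varepsilon}.
$$

We work on its event, where $X\le1+o(\eta)$. The complementary event contributes negligibly to the expectations below, because the symmetrized drifts are polynomially bounded by (S2).

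### A. The density at scale $\eta_1$

For $k\asymp1/\eta_1$ we have $\Psi H_k=o(m_k)$. Hence $NB_k\le Cn$ for such even $k$. Call an interval $|x-1|\le C_0\eta_1$, with $C_0$ fixed, a *window*. Each window contains $O(n)$ particles.

Fix $\tau>0$ and take $k=2\lfloor\tau/(2\eta_1)\rfloor$. Then

$$
\frac1n\sum_{\sigma_i=+}e^{-\tau(1-x_i)/\eta_1}=\frac N{2n}\big(M_k^++M_{k+1}^+\big)+o(1)\longrightarrow A\,\Gamma(1+\alpha)\,\tau^{-1-\alpha}.
$$

In the first equality, particles with $|x_i|\le1-\eta_1\ell^2$ are negligible, and the factor $1+x_i$ removes those near $-1$. The continuity theorem for Laplace transforms gives the vague convergence

$$
\frac1n\sum_{\sigma_i=+}\delta_{(1-x_i)/\eta_1}\longrightarrow As^\alpha\mathbf 1_{s>0}\,ds. \tag{S18}
$$

### B. Motion near the edge

Let $x_i$ lie in a window, with $\sigma_i=\sigma$. With $k=2\lfloor1/\eta_1\rfloor$, write

$$
\frac1{x_i-x_j}=\sum_{p<k}\frac{x_j^p}{x_i^{p+1}}+\frac{(x_j/x_i)^k}{x_i-x_j}.
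$$

Sum over $j\ne i$ with $\sigma_j=\sigma$, and divide by $N$. By $(D_{K_*})$, the summability of $H$ and Taylor's formula, the first part equals

$$
G_\sigma(1)+G_\sigma'(1+)(x_i-1)+O\big(\eta_1^{\min(\alpha,2)}\ell+\Psi+k/N\big).
$$

In the second part, the terms with $|x_i-x_j|\ge N^{-1/2}$ contribute $O(N^{1/2}B_k)=O(nN^{-1/2})$. There are $O(n)$ other terms, each equal to $(x_i-x_j)^{-1}+O(k)$. Denote these pairs by $j\sim i$. Then

$$
\dot x_i=V_\sigma(x_i)+\frac{2g}N\sum_{j\sim i}\frac1{x_i-x_j}+O(\eta N^{-c_0}),
$$

where $V_+(x)=\lambda(1-x)$ and $V_-(x)=-w(1)+O(\eta_1)$. The constant $c_0>0$ can be taken independent of small $\zeta$.

Let $\varphi'$ be supported in a window, with $|\varphi'|\le C/\eta$ and $|\varphi''|\le C/\eta^2$. Symmetrizing the sum over $j\sim i$ gives

$$
\sum_{\sigma_i=\sigma}\varphi'(x_i)\dot x_i=\sum_{\sigma_i=\sigma}\varphi'(x_i)V_\sigma(x_i)+O\Big(nN^{-c_0}+\frac{n^2}{N\eta^2}\Big). \tag{S19}
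$$

Because $\alpha>1$, the error is $O(N^{-c})$ for small $\zeta$.

We next show that windows rarely contain $-$ particles. Let $\psi$ be smooth and nondecreasing, equal to $0$ below $-C_0-1$ and to $1$ above $-C_0$. Given $t\in[t_N-T,t_N]$, consider

$$
\sum_{\sigma_i(t')=-}\psi\Big(\frac{x_i(t')-1-w(1)(t-t')/2}{\eta_1}\Big),\qquad 0\le t-t'\le\frac{2(C_0+2)\eta_1}{w(1)}.
$$

This sum starts from zero. By (S19), its derivative between flips is at most $O(N^{-c})$. Flips increase it at a mean rate $O(n)$. Consequently

$$
\mathbb E\,\#\{i:\sigma_i(t)=-,\ x_i(t)\ge1-C_0\eta_1\}\le Cn\eta_1\le N^{-c}. \tag{S20}
$$

### C. The Poisson limit

Let $f$ be smooth and compactly supported on $\mathbb R$, with $0\le f<1$. For $\tau=t_N-t\in[0,T]$ put

$$
f_t(x)=e^{-\gamma\tau}f\Big(\frac{(1-x)e^{-\lambda\tau}}\eta\Big),\qquad\Pi_t=\prod_{\sigma_i=+}\big(1-f_t(x_i)\big).
$$

Then $\partial_tf_t+V_+\partial_xf_t=\gamma f_t$. By (S19), between flips,

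$$
\dot\Pi_t=-\gamma\,\Pi_t\sum_{\sigma_i=+}\frac{f_t(x_i)}{1-f_t(x_i)}+O(N^{-c}).
$$

The mean effect of flips from $+$ to $-$ cancels the first term exactly. By (S20), flips from $-$ to $+$ contribute $O(N^{-c})$ per unit time in expectation. Using (S18) at time $t_N-T$, we obtain

$$
\mathbb E\,\Pi_{t_N}=\mathbb E\,\Pi_{t_N-T}+o(1)\longrightarrow\exp\Big(-\int_0^\infty f(s)As^\alpha ds\Big).
$$

This is the generating functional of the stated Poisson process. The $-$ particles do not contribute, by (S20). No particle lies beyond $1+o(\eta)$, so the law of $x_{\max}$ follows. Theorem 3(b) is proved. ∎

## VI. The rightmost particle in the Wigner phase

To resolve the scale $N^{-1/2}$ we need moments of degree larger than $N^{1/2}$. We obtain them in a frame that follows the two edges.

Fix $\varepsilon=10^{-4}$, and set

$$
t_0=t_N-\ell^4/2,\qquad k_1=\lfloor N^{100\varepsilon}\rfloor,\qquad\Lambda=k_1^4N^{-1/2}.
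$$

Proposition 2, with the choice (S16), gives w.o.p. on $[t_0,t_N]$

$$
X\le1+N^{-1/4},\qquad|\delta_k^\pm|\le CN^{-1/2+3\varepsilon}\quad(k\le2k_1). \tag{S21}
$$

### A. Linear response

Let $(L,h)$ denote either $(L_{\rm s},h^{\rm s})$ or $(L_{\rm d},h^{\rm d})$, and write $|f|_*=\sup_k(k+1)^{1/2}|f_k|$. By (S8) and (6),

$$
m_k=c_1k^{-3/2}+O(k^{-5/2}),\qquad h_k=c_1k^{-1/2}+O(k^{-3/2}),
$$

with $c_1>0$. The supersolution $\hat h$ gives $|e^{\tau L}f|_*\le Ce^{-c\tau}|f|_*$.

Let $U=\sum_{p\ge0}\pi^{*p}$, so that $\sum_kU_kz^{-k-1}=1/u(z)$. By Sections II and III, the only zero of $u$ in the closed upper half-plane is $z=1$. Collapsing the Cauchy contour onto $[-1,1]$ and using (S8) gives $U_k=c_2k^{-1/2}+O(1/k)$, with $c_2>0$.

**Lemma 3.** *If $|f|_*+|Lf|_*\le1$, then the limit $[f]=\lim_kf_k/h_k$ exists, and*

$$
[f]=\frac{c_2}{c_1}\sum_k(f-\pi*f)_k,\qquad\big|f_k-[f]h_k\big|\le\frac C{k+1}.
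$$

*Proof.* The sequence $\beta=f-\pi*f$ satisfies $\beta_k=-((Lf)_k+\chi_kf_k)/k$ for $k\ge1$. So $|\beta_k|\le C(k+1)^{-3/2}$, and $f=U*\beta$. For $j\le k/2$ we have $|U_{k-j}-U_k|\le C(jk^{-3/2}+1/k)$. The terms with $j>k/2$ contribute $O(1/k)$. Hence $f_k=U_k\sum_j\beta_j+O(1/k)$. ∎

The expansion of $m_k$ shows that $Le_j=2gh+\phi$, where $|\phi_k|\le C(j+1)^{5/2}(k+1)^{-3/2}$. Convolution with $\pi$ preserves this bound on $\phi$ up to a constant. Also $|Lh|_*\le C$ by (S9). Thus

$$
|L^pe_j|_*\le C(j+1)^{5/2},\qquad p=0,1,2. \tag{S22}
$$

Let $Z^<_j(t)=(Z_j(t)-Z_j(t_0))\mathbf 1_{j<k_1}$. By (S21) and Freedman's inequality, $\sup|Z_j^<|\le N^{-1/2+\varepsilon}$ w.o.p. Define

$$
Y(t)=\int_{t_0}^te^{(t-t')\mathcal L}dZ^<(t')=Z^<(t)+\int_{t_0}^te^{(t-t')\mathcal L}\mathcal LZ^<(t')\,dt' .
$$

By (S22), $|Y|_*+|\mathcal LY|_*=o(\Lambda)$ w.o.p.

Put $a=[Y^{\rm d}]/2$ and $b=[Y^{\rm s}]/2$. For $k\ge k_1$ we have $\dot Y_k=(\mathcal LY)_k$, so $a$ and $b$ are adapted Lipschitz processes. Lemma 3 gives, w.o.p.,

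$$
Y^\sigma=b\,h^{\rm s}+\sigma a\,h^{\rm d}+r^\sigma,\qquad|a|,|b|,|\dot a|,|\dot b|\le\Lambda,\qquad|r_k^\sigma|\le\frac\Lambda{k+1}. \tag{S23}
$$

### B. The moving frame

Set $\tilde x_i=e^{-b}(x_i-a)$, and mark the associated quantities with tildes. The moments $\tilde M$ satisfy (S1), with the coefficients $(1,v,g)$ in its first line replaced by

$$
\big(1+\dot b,\quad e^{-b}(v-\sigma(a+\dot a)),\quad e^{-2b}g\big).
$$

At $\tilde M=m$, the first-order change in the drift is

$$
-k\big[\dot b\,m_k+b\,(vm_{k-1}+2g(m*m)_{k-2})+\sigma(a+\dot a)m_{k-1}\big].
$$

By (S9), this is the $k$-th entry of $-(\partial_t-\mathcal L)(bh^{\rm s}+\sigma ah^{\rm d})$. Therefore $\tilde\delta=\tilde M-m-r$ solves

$$
d\tilde\delta=(\mathcal L\tilde\delta+\tilde Q)\,dt+d\tilde Z-dZ^< .
$$

With $\Theta=|r|+|\tilde\delta|$, the remainder satisfies

$$
|\tilde Q_k|\le Ck\Big[(\Theta*\Theta)_{k-2}+\Lambda(\Theta+\pi*\Theta)_k+\Lambda^2m_k+\frac kN(m+\Theta)_{k-2}\Big].
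$$

We now repeat the induction of Proposition 2 for $\tilde\delta$ and $\tilde X$, starting at $t_0$, with

$$
\theta=\tfrac12-\varepsilon,\qquad\Psi=N^{-1/2-10\varepsilon},\qquad K_*\asymp N^{1/2+\varepsilon}.
$$

The last two conditions in (S11) hold. The first fails, but it was used only to obtain (S13). There are three points to check.

1. *The noise bound (S13).* For $j<k_1$, the jumps of $\tilde Z_j-Z^<_j$ are $O(k_1\Lambda/N)$, by (S21). The square root of its bracket rate is $O(k_1\Lambda N^{-1/2})$. Both are smaller than required. For $j\ge k_1$, the term $m_j$ in (S12) becomes $m_j+\Lambda/j\le Cj^{-3/2}\le CN^{-50\varepsilon}H_j^2$. It contributes $O(N^{-28\varepsilon}\Psi^2H_j^2)$ to the bracket rate. The term $\Psi H_j$ and the jumps are controlled, as before, by the second condition in (S11).

2. *The drift bound (S14).* The terms of $\tilde Q_k$ not already treated there total at most $C\Lambda\ell(\Lambda+kH_k\|\tilde\delta\|)$. They satisfy (S14), because $R_kH_k\ge c$, $\Lambda^2\ell\le N^{-\varepsilon}\Psi$ and $\Lambda\ell K_*^{1/2}\le N^{-\varepsilon}$.

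3. *The outlier bound (S15).* The modified coefficients and the sequence $r$ add $O(\Lambda\ell)=o(K^{-1/2})$ to its right-hand side.

The induction therefore applies. At $k=K_*-1$ we have $|r_k|+\Psi H_k=o(m_k)$, so (S17) holds for $\tilde x_{\max}$ with the new $K_*$. Returning to the original frame, w.o.p.

$$
x_{\max}=1+a(t_N)+b(t_N)+o(N^{-1/2}). \tag{S24}
$$

### C. The Gaussian limit

Put $\varphi_j(\tau)=[e^{\tau L}e_j]\ge0$, using $L_{\rm s}$ for odd $j$ and $L_{\rm d}$ for even $j$. Fatou's lemma, applied to $e^{\tau L}\hat h\le e^{-c\tau}\hat h$, gives

$$
\sum_j\varphi_j(\tau)(j+1)^{-1/2}\le Ce^{-c\tau}. \tag{S25}
$$

The norm of $x^j$ in $L^2(\rho_++\rho_-)$ is $O((j+1)^{-3/4})$. Hence $\Phi_\tau(x)=\sum_j\varphi_j(\tau)x^j$ converges in $L^2(d\tau\otimes(\rho_++\rho_-))$.

A flip at $x$ changes $M_j^{\rm s}$ for odd $j$, and $M_j^{\rm d}$ for even $j$, by $\pm2x^j/N$ with a common sign. The other components do not change. So $\sqrt N(a+b)(t_N)$ is the compensated sum, over flips of particles $i$ at times $t\in[t_0,t_N]$, of

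$$
\pm N^{-1/2}\sum_{j<k_1}\varphi_j(t_N-t)\,x_i(t)^j .
$$

Stop this sum if (S21) fails. By (S21) and (S25), its jumps are $O(\sqrt{k_1/N})$, and its bracket converges in probability to

$$
\varsigma^2=\gamma\int_0^\infty d\tau\int\Phi_\tau(x)^2\,(\rho_++\rho_-)(x)\,dx .
$$

Martingales whose jumps tend uniformly to zero and whose final brackets converge in probability to a constant have asymptotically Gaussian final values, with that variance [12]. Together with (S24), this gives the Gaussian limit.

It remains to show that $\varsigma>0$. For $j\ge1$ let $f=\int_0^\infty e^{\tau L}e_j\,d\tau\ge0$. Then $Lf=-e_j$, so

$$
(f-\pi*f)_k=\frac{\mathbf 1_{k=j}-\chi_kf_k}k\qquad(k\ge1).
$$

In particular $f_k\le U_{k-j}/j$. Dominated convergence and Lemma 3 give

$$
\int_0^\infty\varphi_j\,d\tau=[f]\ge\frac{c_2}{c_1j}\Big(1-2\gamma\sum_{k\ge j}\frac{U_{k-j}}k\Big).
$$

The sum is $O(j^{-1/2})$, so the right-hand side is positive for large $j$. All $\varphi_j$ are nonnegative and $\rho_+>0$ on $(0,1)$. Hence $\varsigma>0$, and Theorem 3(a) is proved. ∎
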